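# How Much Can a Network Learn? Architecture and Efficiency with Additive Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gale–Kariv model of myopic Bayesian learning in networks when there are two actions and the payoff is the sum of the agents' signals. Signals are independent and identically distributed, bounded, atomless and of mean zero. With uniform signals, a large complete network chooses the wrong action with probability close to 1/6. We construct connected directed networks, the same for every such signal distribution, in which every agent's long-run probability of error tends to zero as the population grows. We also show that delay is unavoidable. In any large network where the average agent earns a fixed positive share of the full-information payoff by a fixed date, every agent's probability of error stays bounded away from zero forever. Consequently, networks of $n$ agents can approach efficiency by date $t_n$ if and only if $t_n\to\infty$, and one additional link can destroy efficiency.

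Journal of Economic Literature Classification Numbers: D82, D83, D85

## 1 Introduction

In the model of Gale and Kariv (2003), henceforth GK, each agent receives one private signal and then acts repeatedly. At every date she takes the action that looks best given her signal and the past actions of her neighbors. In a connected network, agents eventually agree unless they are indifferent (see also Rosenberg, Solan and Vieille (2009)). They need not agree on the action they would have chosen with all the signals in hand.

GK explore this gap with an example in which there are two actions and the gain from one of them is the sum of independent uniform signals. Two agents who observe each other reach the right decision with probability one. Three agents who all observe one another do not, because a dissenter joins the majority before the strength of her signal is known. This is the herding of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). GK report that incomplete three-person networks learn for longer and make fewer mistakes.

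How far can this improvement be taken? Can the pattern of observation alone remove the loss from herding in a large population, and must accuracy be paid for with time?

The additive payoff makes this a demanding test. No positive fraction of the signals is redundant, and knowing their signs is not enough. Nearly every agent must reveal nearly her exact signal through binary actions, none of which she takes in order to inform others. Yet she ignores her signal whenever the evidence from her neighbors exceeds a constant.

Our results hold for independent and identically distributed signals that are bounded, atomless and of mean zero.

**Efficiency:** There are connected directed networks in which every agent's long-run probability of error tends to zero with the population size. The networks do not depend on the signal distribution. With at least $m^3$ agents, the share of the full-information payoff that is lost from date $2m+9$ onward is at most $m^{-1/5+o(1)}$.

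**Necessity of delay:** If the average agent in a large network earns a fixed positive share of the full-information payoff by a fixed date, then nobody ever approaches the full-information payoff. This holds for every architecture. Networks that are efficient in the long run are therefore almost useless to the average agent at each fixed date. An unbounded delay is necessary, and any unbounded delay is sufficient.

**Fragility:** Adding one link to our networks lets everyone learn a good deal by date 4. It also keeps the long-run probability of error bounded away from zero, however large the population.

The construction makes the network imitate an ascending auction. A vanishing fraction of the agents form a *clock*, which generates a belief shared by the rest. This belief usually moves by a tiny step and occasionally jumps back. As it creeps through the range of the signals, each agent changes her action when it just offsets her own signal. The date of the change reveals the signal, as a drop-out price reveals a bidder's information in Milgrom and Weber (1982). One agent observes these dates, and her conclusion reaches the others along a path long enough not to disturb the clock.

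Existing theorems on learning in large networks with binary actions, such as those of Mossel, Sly and Tamuz (2014, 2015) and Sugano (2026), concern signals that are independent conditional on a binary state. There, one bit from each of a small fraction of the agents identifies the state. To our knowledge, no earlier result shows that a fixed network of myopic agents with two actions can extract almost all of the information in continuous signals.

Section 2 sets out the model and Section 3 treats a simple family that includes the complete network. The efficient networks are built in Section 4, and the necessity of delay is shown in Section 5. Section 6 discusses related work and open questions. Section 7 contains the proofs.

## 2 The model

**The agents**

There are $n$ agents, and agent $i$ privately observes a signal $\omega_i$. The signals are independent with a common distribution $F$. We assume throughout that $F$ is *admissible*: it is supported in $[-1,1]$, has no atoms and has mean zero. Write $\sigma^2$ for its variance and put
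$$S=\omega_1+\dots+\omega_n .$$
At each date $t=1,2,\dots$ each agent chooses $a\in\{-1,1\}$ and earns $aS$, which she does not observe. GK label the actions 0 and 1, with payoffs $0$ and $S$. Our labels leave behavior unchanged and double ex ante payoffs. As in GK, agents maximize their current expected payoff.

**The network**

Agent $i$ observes the past actions of a set $N_i$ of other agents. Observation need not be mutual. A *path* of length $d$ from $i$ to $j$ is a sequence $i=i_0,\dots,i_d=j$ in which each agent observes the next. The network is *connected* if there is a path from every agent to every other. The network and $F$ are common knowledge.

**Equilibrium**

Let $X_{it}$ be agent $i$'s action at date $t$. Her information $\mathcal F_{it}$ is generated by $\omega_i$ and $\{X_{js}:j\in N_i,\ s<t\}$. Her *belief* is $M_{it}=E[S\mid\mathcal F_{it}]$. We put $\operatorname{sgn}0=1$.

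**Definition 1** *An equilibrium is a family $\{X_{it}\}$ such that each $X_{it}$ is $\mathcal F_{it}$-measurable and $X_{it}=\operatorname{sgn}M_{it}$ almost surely on $\{M_{it}\ne0\}$.*

Let $H_t$ be the history of all actions at dates $1,\dots,t$, and let $h_{it}$ be the actions of $i$ and her neighbors before date $t$. The cutoff structure that GK derive for two agents extends routinely to every network.

**Lemma 1** *The equilibrium exists and is unique up to null sets. There are functions $g_{it}$ such that $M_{it}=\omega_i+g_{it}(h_{it})$. The set of signal profiles generating a given history $H_t$ is the product of the intervals*
$$I_{it}=\{y\in[-1,1]:\operatorname{sgn}(y+g_{is}(h_{is}))=X_{is}\text{ for all }s\le t\}.$$
*In particular, given $H_t$ the signals are independent, and $\omega_i$ has the distribution $F$ conditioned on $I_{it}$.*

**Efficiency**

We measure performance by the *efficiency* $e_{it}$ and the *error probability* $p_{it}$:
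$$e_{it}=\frac{E[X_{it}S]}{E|S|}=\frac{E|M_{it}|}{E|S|},\qquad p_{it}=\mathbf P[X_{it}S<0].$$
The denominator is the full-information payoff, and $E|S|\sim\sigma\sqrt{2n/\pi}$.

An agent can always repeat her own last action or copy a neighbor's. This gives the ex ante form of GK's welfare-improvement and imitation principles:
$$e_{i,t+1}\ge e_{jt}\quad\text{for all } j\in N_i\cup\{i\}.\tag{1}$$
High efficiency implies few errors. We show in Section 7.1 that, for a constant $C$ depending only on $F$,
$$p_{it}\le C\left(\sqrt{1-e_{it}}+n^{-1/2}\right).\tag{2}$$

## 3 Learning from a panel

We begin with a family of networks that supplies both a benchmark and the first ingredient of our construction.

At date 1, every agent chooses the sign of her signal. Define
$$b_i=E[\omega_i\mid X_{i1}],\qquad v=E[b_i^2].$$
Then $|b_i|\le1$, $|\omega_i-b_i|\le 1$ and $0<v<\sigma^2$.

A *panel* is a set $R$ of agents, each of whom is observed by all other agents. It is a version of the royal family of Bala and Goyal (1998). From date 2 onward, everyone knows
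$$Z=\sum_{j\in R}b_j .$$
In a *panel network*, the agents outside the panel are arranged in a line. Each of them except the first observes her predecessor, and one panel member observes the last. Such a network is connected. If everyone is on the panel, it is the complete network.

**Proposition 2** *Consider panel networks with $|R|\to\infty$ and $|R|/n\to\lambda\in[0,1]$, and put $\rho=\sqrt{\lambda v}/\sigma$. Then, uniformly in $i$ and $t\ge2$,*
$$e_{it}\to\rho,\qquad p_{it}\to\frac{\arccos\rho}{\pi}.$$

The reason is that a panel silences its audience. When $|Z|>3$, everyone chooses $\operatorname{sgn}Z$ from date 2 onward and nothing more is revealed.

### 3.1 An example

Take GK's signals, uniform on $[-1,1]$. Then $\sigma^2=1/3$ and $v=1/4$. The efficiency of the complete network tends to $\sqrt3/2$, and its error probability tends to $1/6$. If the panel has about $\sqrt n$ members, efficiency tends to 0 and the error probability tends to $1/2$. So a connected network can waste almost all of its information. We show next that it can also use almost all of it.

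## 4 Long-run efficiency

**Theorem 3** *For every sufficiently large integer $m$ and every $n\ge m^3$, there is a connected network $\mathcal N(m,n)$ on $n$ agents, defined without reference to $F$, such that the following holds. For each admissible $F$ and each $\gamma\in(0,1/5)$ there is $m_0$ such that, whenever $m\ge m_0$ and $n\geq m^3$,*
$$e_{it}\ge1-m^{-\gamma}\quad\text{and}\quad p_{it}\le m^{-\gamma/2}$$
*for every agent $i$ and every date $t\ge 2m+9$.*

Taking $m=\lfloor n^{1/3}\rfloor$ gives a relative payoff loss of at most $n^{-1/15+o(1)}$.

### 4.1 The architecture

Put
$$r=\lceil m^{2/5}\rceil,\qquad k=\left\lceil\frac{5m}{3\pi\log m}\right\rceil .$$
The agents are divided into the following groups.

1. There is a *panel* $R$ of $r$ agents, observed by everyone. One member is the *chair*.
2. The *leader* $s_0$ observes a block $B_0$ of $m$ *informants*.
3. There are $m$ *sentinels* $s_1,\dots,s_m$. Sentinel $s_\ell$ observes the leader and a block $B_\ell$ of $k$ informants. The blocks $B_0,\dots,B_m$ are disjoint.
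4. For each $\ell=1,\dots,m$ there is a line of $\ell$ *relays* $c_{\ell1},\dots,c_{\ell\ell}$. Relay $c_{\ell j}$ observes the leader and $c_{\ell,j-1}$, where $c_{\ell0}=s_\ell$.
5. The *collector* $q_0$ observes all other agents.
6. There is a *return line* $q_1,\dots,q_{m+2}$. Agent $q_j$ observes $q_{j-1}$, and the chair observes $q_{m+2}$.
7. All remaining agents are *respondents*. Each observes the leader and the last relays $c_{11},c_{22},\dots,c_{mm}$.

There are no other links, so informants observe only the panel. For large $m$, at most $m^2$ agents are not respondents. The network is connected because every agent has a path through the chair and the return line to the collector, who observes everyone.

### 4.2 Alarms

The leader gives her observers a strong common opinion of almost deterministic strength. A sentinel has somewhat less information than the leader and only rarely has enough to contradict her. We call such a contradiction an *alarm*.

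To make this precise, define the following functions of the signals:
$$Y_\ell=\omega_{s_\ell}+\sum_{j\in B_\ell}b_j\quad(0\le\ell\le m),\qquad \kappa=\operatorname{sgn}(Z+Y_0).$$
Let $\mathcal P$ be the $\sigma$-field generated by $\kappa$ and the date-1 actions of the panel and the leader. Put
$$z=Z+E[Y_0\mid\mathcal P],\qquad \zeta=\kappa z,$$
and, for $1\le\ell\le m$,
$$\alpha_\ell=\operatorname{sgn}(Z+b_{s_0}+Y_\ell),\qquad \beta_\ell=\operatorname{sgn}(z+Y_\ell),\qquad \xi_\ell=E[Y_\ell\mid\mathcal P,\beta_\ell].$$
An alarm is the event $\beta_\ell=-\kappa$. Let $\eta$ be its probability given $\mathcal P$.

Given $\mathcal P$, the variables $\xi_\ell$ are independent and identically distributed with mean zero. Write
$$\kappa\xi_\ell=\begin{cases}u&\text{if there is no alarm,}\\-w&\text{if there is an alarm.}\end{cases}$$
Then $(1-\eta)u=\eta w$, and the conditional variance of $\xi_\ell$ is $uw$.

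In what follows, $o(1)$ denotes a term that tends to zero as $m\to\infty$ at a rate depending only on $F$. In particular, the rate is uniform in $n$ and in the realization of $\mathcal P$.

**Lemma 4** *For large $m$:*

*(a) $\zeta=(1+o(1))\sqrt{2vm/\pi}$;*

*(b) $\eta=m^{-3/5+o(1)}$;*

*(c) $\zeta+3\le E[-\kappa Y_\ell\mid\mathcal P,\ b_{s_\ell},\ \beta_\ell=-\kappa]\le3\zeta$, and hence $\zeta+3\le w\le3\zeta$;*

*(d) $u=m^{-1/10+o(1)}$ and $uw=m^{2/5+o(1)}$.*

By (d), the absence of an alarm is very weak news. By (c), an alarm outweighs the leader by more than a relay's other information, so every relay passes it on.

### 4.3 The clock

Because the panel silences the informants and the leader silences the relays, we can compute the relevant equilibrium play exactly.

| Agent | Date 2 | Dates $3,\dots,m+4$ |
|---|---|---|
| Panel members and informants | $\operatorname{sgn}Z$ | $\operatorname{sgn}Z$ |
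| $q_j$, $j\ge1$ | $\operatorname{sgn}Z$ | $\operatorname{sgn}Z$ through date $j+1$, then unspecified |
| Leader | $\kappa$ | $\kappa$ |
| Sentinel $s_\ell$ | $\alpha_\ell$ | $\beta_\ell$ |
| Relay $c_{\ell j}$ | $\operatorname{sgn}Z$ | $\kappa$ through date $j+2$, then $\beta_\ell$ |

Table 1

**Lemma 5** *For large $m$, almost surely on $\{|Z|>3\}$, play is as in Table 1. Moreover, for $0\le\ell\le m$, respondent $i$'s belief at date $\ell+4$ is $\omega_i+W_\ell$, where*
$$W_\ell=z+\sum_{j=1}^m b_{c_{jj}}+\xi_1+\dots+\xi_\ell .$$

The sentinels all make up their minds at date 3, but their lines have different lengths, so the respondents hear from one sentinel per period. The respondents thus share the cutoff $-W_\ell$, which follows a random walk.

Say that the clock *sweeps* if $\kappa W_\ell<-1$ and $\kappa W_{\ell'}>1$ for some $0\le\ell<\ell'\le m$. Let $A$ be the event that $|Z|>3$ and the clock sweeps.

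**Lemma 6** *We have $\mathbf P[A^c]\le m^{-1/5+o(1)}$. For large $m$, almost surely on $A$, the interval $I_{i,m+4}$ of every respondent has length at most $u$.*

Here both estimates in Lemma 4(d) matter. The variance $uw$ is large, so the walk is likely to cross $[-1,1]$ even though it starts far away. The step $u$ is small, so an upward crossing by $\kappa W_\ell$ visits every part of that interval.

At date $m+5$, then, the collector is likely to know almost every signal almost exactly. We need not follow the equilibrium any further, because inequality (1) carries her payoff to everyone else.

## 5 The cost of learning early

The return line keeps the collector's knowledge from the population for a long time. The next theorem shows that some such delay is needed in every network.

**Theorem 7** *Fix an admissible $F$, a date $t$ and a number $c>0$. There are $\varepsilon>0$ and $n_0$ with the following property. In any network, connected or not, with $n\ge n_0$ agents and*
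$$\frac1n\sum_{i=1}^n e_{it}\ge c,$$
*we have $p_{jT}\ge\varepsilon$ and $e_{jT}\le1-\varepsilon$ for every agent $j$ and every date $T$.*

The idea is that a belief is a martingale whose variance is at most $\sigma^2n$. Once it is of order $\sqrt n$, there is a fair chance that it never comes near zero again. In that event the agent never again uses her signal, and her earlier actions have revealed at most $t-1$ bits of it.

Together, Theorems 3 and 7 determine exactly which deadlines are compatible with efficiency.

**Corollary 8** *Fix an admissible $F$.*

*(a) Consider networks with $n\to\infty$. If $\sup_{j,T}e_{jT}\to1$, then $\frac1n\sum_ie_{it}\to0$ for each fixed $t$.*

*(b) Given dates $t_n$, there is a sequence of connected networks with $\min_ie_{i,t_n}\to1$ if and only if $t_n\to\infty$.*

Theorem 7 also yields an obstruction that can be read off the graph.

**Corollary 9** *Fix an admissible $F$, a number $c>0$ and an integer $d\geq 1$. There is $\varepsilon>0$ such that the following holds for all large $n$. If some agent observes at least $cn$ others, and at least $cn$ agents have a path of length at most $d$ to her, then $p_{jT}\ge\varepsilon$ for all $j$ and $T$.*

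This covers the complete network and the $n$-agent version of GK's Star. It also covers $\mathcal N(m,n)$ with one link added, so that the chair observes the collector. Every agent then has a path of length at most 2 to the collector. By (1), the new link gives everyone an efficiency of at least $\sqrt v/\sigma-o(1)$ at date 4. It also raises everyone's long-run error probability from nearly zero to at least $\varepsilon$, where $\varepsilon$ depends only on $F$.

## 6 Discussion

The closest results with repeated actions are those of Mossel, Sly and Tamuz (2014, 2015). They show that agents with conditionally independent, non-atomic signals learn a binary state in large undirected networks and in suitably egalitarian directed ones, and that royal families can prevent learning. That criterion allows most signals to be lost. Ours does not, and in our construction a royal family helps, because it keeps agents quiet until they are needed.

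For the full-information decision with two actions, the positive results we know concern two agents: GK's example and the symmetric model of Migrow (2023). Full aggregation in networks is known when agents communicate more, for instance Gaussian posterior means (Mossel, Olsman and Tamuz (2016)). Deshpande, Mossel and Sohn (2022) obtain it when agents sample from their posteriors, and they contrast this with the inefficiency of optimal choices from a finite set. Theorem 3 shows that, in the additive model, architecture can make this inefficiency arbitrarily small.

Network design has mostly been studied when each agent acts once. Sgroi (2002) and Acemoglu, Dahleh, Lobel and Ozdaglar (2011) use poorly informed agents as sources of information. Dasaratha and He (2019) measure the fraction of signals that a network aggregates when actions are continuous. Noguchi, Sato, Shimizu and Sugano (2026) show that a link can help or hurt, depending on the informational environment. In Corollary 9 the environment is fixed, and the harm from one link does not vanish as the population grows.

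The construction nearest to ours is Sugano's (2026), which achieves asymptotic learning with bounded signals on a deterministic sequential network. He too moves beliefs in small steps so as not to overshoot the region where private signals matter. His network ensures that some group of agents lands in that region and reveals one bit each. Ours carries almost the whole population across the region, so that almost every signal is revealed with vanishing error.

Several of our ingredients have precedents. The timing of decisions reveals signals in Gul and Lundholm (1995). Beliefs drift while nobody acts, and jump when somebody does, in Murto and Välimäki (2011). Hązła, Jadbabaie, Mossel and Rahimian (2021) assemble Bayesian agents into components in order to prove hardness results.

Theorem 7 uses a martingale argument in the tradition of Smith and Sørensen (2000). It is related in spirit to Huang, Strack and Tamuz (2024), who bound the speed of learning in any network when fresh signals arrive each period. In both settings, agents who learn quickly stop using their signals. With a single signal per agent, we find that the resulting loss is permanent.

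Our networks are built for the purpose, and we do not claim that typical networks behave like them. The construction relies on one-way observation, and we do not know whether undirected networks can be asymptotically efficient. The exponent $1/5$ is not claimed to be optimal. We also do not know whether any network of three or more agents is exactly efficient in GK's example.

## 7 Proofs

Let $\Phi$ be the standard normal distribution function. We use three classical results about a sum $J$ of independent random variables with mean zero.

*Berry–Esseen* (Feller (1971), XVI.5). If the summands are bounded by 2 in absolute value and $J$ has variance $V>0$, then $|\mathbf P[J\le y]-\Phi(y/\sqrt V)|\le12/\sqrt V$ for all $y$.

*Cramér* (Feller (1971), XVI.7). If there are $k$ summands with a fixed bounded distribution of variance $v>0$, then $\mathbf P[J>y]/\Phi(-y/\sqrt{vk})\to1$ as $k\to\infty$, uniformly for $0\le y\le k^{3/5}$.

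*Hoeffding* (1963). If the summands lie in intervals of lengths $l_i$, then $\mathbf P[|J|>y]\le2\exp(-2y^2/\sum_i l_i^2)$ for $y>0$.

The letter $C$ denotes constants that depend only on $F$.

### 7.1 Proof of Lemma 1 and inequality (2)

We argue by induction on the date, starting from $g_{i1}=0$. Suppose that at all dates $s\le t$ each agent plays $\operatorname{sgn}(\omega_i+g_{is}(h_{is}))$. A signal profile generates a given history $H_t$ if and only if each of these rules, evaluated along that history, returns the action listed in it. This is the product formula.

The interval $I_{it}$ depends on $H_t$ only through $h_{i,t+1}$. Taking the union over all histories consistent with a value $h$ of $h_{i,t+1}$, we obtain
$$\{h_{i,t+1}=h\}=\{\omega_i\in I\}\cap\{\omega_{-i}\in B\}$$
for some interval $I$ and measurable set $B$. An agent's own past actions are functions of her information, so $\mathcal F_{i,t+1}$ is generated by $\omega_i$ and $h_{i,t+1}$. By independence, on this event
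$$M_{i,t+1}=\omega_i+E\Big[\sum_{j\ne i}\omega_j\ \Big|\ \omega_{-i}\in B\Big].$$
This defines $g_{i,t+1}(h)$, which we set to zero if $B$ is null. There are finitely many $h$ and $F$ has no atoms, so ties have probability zero. The action at date $t+1$ is therefore determined up to a null set, which completes the induction.

For (2), note that $(1-e_{it})E|S|=2E[|S|;\,X_{it}S<0]$ and $E|S|\le\sigma\sqrt n$. For $y>0$, Markov's inequality and Berry–Esseen give
$$p_{it}\le\mathbf P[|S|\le y\sqrt n]+\frac{\sigma(1-e_{it})}{2y}\le C\Big(y+n^{-1/2}+\frac{1-e_{it}}y\Big).$$
Now let $y$ decrease to $\sqrt{1-e_{it}}$. ∎

### 7.2 Proof of Proposition 2

Each agent observes at most one agent outside the panel, so $|M_{i2}-Z|\le2$. On $\{|Z|>3\}$, everyone therefore chooses $\operatorname{sgn}Z$ at date 2.

Suppose that on this event everyone does so at dates $2,\dots,t-1$. The event is known to all at date 2, and on it the later observations are functions of $Z$. Hence $M_{it}=M_{i2}$ there, and everyone chooses $\operatorname{sgn}Z$ at date $t$ as well.

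The covariance of $Z$ and $S$ is $v|R|$. By the central limit theorem, $(Z/\sqrt{v|R|},\,S/(\sigma\sqrt n))$ converges to a standard normal pair with correlation $\rho$. In particular $\mathbf P[|Z|\le3]\to0$. Since $S/\sqrt n$ is bounded in $L^2$, both $e_{it}$ and $p_{it}$ converge, uniformly in $i$ and $t\ge 2$, to their values for the normal pair. These are $\rho$ and $\arccos(\rho)/\pi$. ∎

### 7.3 Proof of Lemma 4

(a) Condition on the date-1 actions of the panel and the leader. Since $|Z|\le r=o(\sqrt m)$, the variable $(Z+Y_0)/\sqrt{vm}$ differs by $o(1)$ from $\sum_{j\in B_0}b_j/\sqrt{vm}$. The latter has variance one and converges to a standard normal. So each value of $\kappa$ has conditional probability $1/2+o(1)$. The positive and negative parts of $(Z+Y_0)/\sqrt{vm}$ each have conditional mean $1/\sqrt{2\pi}+o(1)$. Since $\zeta=E[\,|Z+Y_0|\mid\mathcal P]$, part (a) follows.

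For the remaining parts, condition on $\mathcal P$ and put $J=-\kappa\sum_{j\in B_\ell}b_j$. Then $J$ is independent of $\omega_{s_\ell}$, and $-\kappa Y_\ell$ is within 1 of $J$. Up to a null set, an alarm is the event $-\kappa Y_\ell>\zeta$. By (a) and the choice of $k$,
$$\frac{\zeta^2}{2vk}=\Big(\frac35+o(1)\Big)\log m,\qquad \frac\zeta k\to0,\qquad 2\zeta\le k^{3/5}.$$
Cramér's theorem and the relation $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ now give
$$\mathbf P[J>\zeta+7]\sim\mathbf P[J>\zeta-1]=m^{-3/5+o(1)},\qquad \mathbf P[J>2\zeta]=m^{-12/5+o(1)}.\tag{3}$$

(b) For either value of $b_{s_\ell}$, the conditional probability of an alarm lies between the first two probabilities in (3).

(c) Condition also on $b_{s_\ell}$ and on an alarm. Then $-\kappa Y_\ell>\zeta$. The event $J>\zeta+7$ implies $-\kappa Y_\ell>\zeta+6$, and by (3) its conditional probability is at least $1/2$ for large $m$. This proves the lower bound. Since $|Y_\ell|\le k+1$, the conditional mean is at most
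$$2\zeta+1+(k+1)\,m^{-12/5+3/5+o(1)}\le3\zeta .$$
Averaging over $b_{s_\ell}$ gives the bounds on $w$.

(d) By (a) and (c), $w$ is of order $\sqrt m$. Now use $u=\eta w/(1-\eta)$ and (b). ∎

### 7.4 Proof of Lemma 5

Condition on date-1 actions of the panel for which $|Z|>3$. Every agent knows these actions from date 2, so the conditioning does not change anyone's belief at those dates. The signals remain independent, and those outside the panel still have distribution $F$.

We use the following observation repeatedly. The variable $Y_\ell$ is the conditional expectation of $\omega_{s_\ell}+\sum_{j\in B_\ell}\omega_j$ given $\omega_{s_\ell}$ and the date-1 actions of $B_\ell$. An agent whose information about this group depends only on these variables may therefore replace its total signal by $Y_\ell$ when computing her belief.

We prove Table 1 by induction on $t\in\{2,\dots,m+4\}$. Assume that it holds at all dates from 2 to $t-1$.

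*Panel members, informants and the return line.* The actions of the panel after date 1 have all been $\operatorname{sgn}Z$. The chair has seen $q_{m+2}$ only through date $m+3$ at the latest. If $t\le j+1$, agent $q_j$ has seen $q_{j-1}$ only through date $j$ at the latest. All these observed actions after date 1 equal $\operatorname{sgn}Z$, and in the case of $q_1$ there are none. So these agents have learned nothing since date 2. Their beliefs are within 2 of $Z$, and they choose $\operatorname{sgn}Z$.

*The leader.* She observes only the panel and her informants, so she too has learned nothing since date 2. Her belief is $Z+Y_0$ and she chooses $\kappa$.

*Sentinels.* At date 2, the belief of $s_\ell$ is $Z+b_{s_0}+Y_\ell$, so she chooses $\alpha_\ell$. The only thing she learns afterwards is $\kappa$, at date 3. From then on her belief is $z+Y_\ell$ and she chooses $\beta_\ell$.

*Relays at date 2.* A relay's belief is the sum of $Z$, her own signal, and the values $b$ of the leader and her predecessor. It is within 3 of $Z$, so she chooses $\operatorname{sgn}Z$.

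From date 3, relays and respondents know $\mathcal P$, and we now condition on it. The signals outside $R\cup\{s_0\}\cup B_0$ remain independent with distribution $F$. The signals inside this set are independent of them and have conditional total $z$.

*The first relay.* Her belief is $\omega_{c_{\ell1}}+z+E[Y_\ell\mid D]$. Here the event $D$ specifies $(b_{s_\ell},\alpha_\ell)$ at date 3, and $(b_{s_\ell},\alpha_\ell,\beta_\ell)$ at later dates.

Since $|Z|+2=o(\sqrt k)$, the central limit theorem shows that each of the four values of $(b_{s_\ell},\alpha_\ell)$ has probability bounded away from zero. Since $\eta\to0$, this remains true after intersecting with $\{\beta_\ell=\kappa\}$. For all these events,
$$|E[Y_\ell\mid D]|\le\sqrt{E[Y_\ell^2]/\mathbf P[D]}\le C\sqrt k=o(\zeta),$$
so she chooses $\kappa$.

It remains to consider an alarm at dates $t\ge4$. An alarm implies $\alpha_\ell=-\kappa$, because $\zeta>|Z|+1$. So $D$ specifies just the alarm and $b_{s_\ell}$. By Lemma 4(c), her belief multiplied by $\kappa$ is at most $1+\zeta-(\zeta+3)<0$. She chooses $-\kappa=\beta_\ell$.

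*Later relays.* Let $j\ge2$. The predecessor of $c_{\ell j}$ first plays $\beta_\ell$ at date $j+2$, and her actions at dates $2,\dots,j+1$ are $\mathcal P$-measurable. At dates $3,\dots,j+2$, the belief of $c_{\ell j}$ is therefore within 2 of $z$, and she chooses $\kappa$. From date $j+3$ it is within 2 of $z+\xi_\ell$. Now $\kappa(z+\xi_\ell)$ equals $\zeta+u>2$ without an alarm and $\zeta-w\le-3$ with one. So she chooses $\beta_\ell$. This completes the induction.

*Respondents.* By Table 1, the information of a respondent at date $\ell+4$ is generated by her signal, $\mathcal P$, the date-1 actions of the last relays, and $\beta_1,\dots,\beta_\ell$. Given $\mathcal P$, the other items depend on disjoint sets of independent signals. Adding their contributions gives $\omega_i+W_\ell$. ∎

### 7.5 Proof of Lemma 6

We first record a gambler's-ruin estimate. Let $U_j$ be a random walk from 0 whose steps have mean zero, variance $V>0$ and absolute value at most $w$. For $d\ge0$ and an integer $L\ge1$,
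$$\mathbf P[U_j\ge-d\text{ for all }j\le L]\le\frac{3(d+w)}{\sqrt{VL}}.\tag{4}$$
To see this, put $h=\sqrt{VL}$. We may assume $h\ge w$, since otherwise the bound exceeds one. Let $\tau$ be the first exit time from $[-d,h]$, so that $-d-w\le U_\tau\le h+w$. Optional stopping gives $E[U_\tau]=0$, whence $\mathbf P[U_\tau>h]\le(d+w)/h$. It also gives
$$V\,E[\tau]=E[U_\tau^2]\le(d+w)(h+w)\le2h(d+w),$$
where the first inequality follows from $E[(U_\tau+d+w)(h+w-U_\tau)]\ge0$. Thus $\mathbf P[\tau>L]\le2(d+w)/h$. Adding the two bounds proves (4).

Put $Q_\ell=\kappa W_\ell$ and $L=\lfloor m/2\rfloor$. Given $\mathcal P$ and $Q_0$, this is a random walk of mean zero with steps $u$ and $-w$, where $u\le w$. If $Q_0\geq -1$, apply (4) with $d=Q_0+1$ to bound the probability that it does not fall below $-1$ within $L$ steps. At the first time it is below $-1$, which may be time 0, its distance from $1$ is at most $|Q_0|+w+2$. From that time, apply (4) to the reflected walk for another $L$ steps. Since $E[\,|Q_0|\mid\mathcal P]\le\zeta+\sqrt m$, Lemma 4 gives
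$$\mathbf P[\text{no sweep}\mid\mathcal P]\le\frac{C(\zeta+\sqrt m+w)}{\sqrt{uw\,m}}=m^{-1/5+o(1)}.$$
By Berry–Esseen, $\mathbf P[|Z|\le3]\le C/\sqrt r\le Cm^{-1/5}$. This proves the first assertion.

The walk $Q_\ell$ rises only by steps of size $u$. If it sweeps, it therefore visits every closed subinterval of $[-1,1]$ of length $u$, and so does $-W_\ell$. On $A$, the points $-W_\ell$ are cutoffs of every respondent, by Lemma 5. The interval $I_{i,m+4}$ has none of these cutoffs in its interior, so its length is at most $u$. ∎

### 7.6 Proof of Theorem 3

Let $\mu=E[S\mid H_{m+4}]$. The collector can choose $\operatorname{sgn}\mu$ at date $m+5$. Writing $D$ for the event $\{S\operatorname{sgn}\mu<0\}$, we have
$$(1-e_{q_0,m+5})\,E|S|\le2E[|S|;\,D].\tag{5}$$
Let $\bar u$ be the largest value of $u$ over the realizations of $\mathcal P$, and put
$$\Delta=n\bar u^2+4m^2,\qquad y=\sqrt\Delta\,\log m .$$
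Since $n\ge m^3$, Lemma 4 gives $\Delta=n\,m^{-1/5+o(1)}$. On $D$ we have $|S|\le|S-\mu|$. Hence $D$ is covered by the three events
$$A^c,\qquad\{|S|\le y\},\qquad A\cap\{|S-\mu|>y\}.$$
We bound the contribution of each.

First, $A$ is defined in terms of the signals of non-respondents, so it is independent of the respondents' total signal. The total of the other signals has expected absolute value at most $m$. By Lemma 6,
$$E[|S|;\,A^c]\le\sqrt n\,\mathbf P[A^c]+m\le\sqrt n\,m^{-1/5+o(1)}.$$

Second, since $y\ge1$, Berry–Esseen gives
$$E[|S|;\,|S|\le y]\le\frac{Cy^2}{\sqrt n}=\sqrt n\,m^{-1/5+o(1)}.$$

Third, Lemma 5 shows that $A$ is determined by $H_{m+4}$ up to a null set. On $A$, the squared lengths of the intervals $I_{i,m+4}$ sum to at most $\Delta$, by Lemma 6. Lemma 1 and Hoeffding's inequality give
$$\mathbf P[A\cap\{|S-\mu|>y\}]\le2e^{-2(\log m)^2}.$$
By the Cauchy–Schwarz inequality, this event contributes at most $\sqrt{2n}\,e^{-(\log m)^2}$.

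Substituting in (5) yields $1-e_{q_0,m+5}\le m^{-1/5+o(1)}$. By (1), the same bound holds for $q_{m+2}$ at date $2m+7$, for the chair at date $2m+8$, and for every agent at all dates from $2m+9$ onward. Inequality (2) then gives $p_{it}\le m^{-1/10+o(1)}$ at those dates. ∎

### 7.7 Proof of Theorem 7

Fix $T\ge t$. None of the constants below depends on $T$ or on the network.

*Step 1: many agents stop using their signals.* Let $D_i$ be the event that $|M_{is}|>2$ for all $s=t,\dots,T$. Let $\tau$ be the first date in this range at which $|M_{is}|\le2$, with $\tau=T$ if there is none. The process $|M_{is}|$ is a submartingale and $E[M_{iT}^2]\le\sigma^2n$. Hence
$$E|M_{it}|\le E|M_{i\tau}|\le2+E[|M_{iT}|;\,D_i]\le2+\sigma\sqrt{n\,\mathbf P[D_i]}.$$
For large $n$ we have $E|S|\ge\sigma\sqrt n/2$, so the average of the left side over $i$ is at least $c\sigma\sqrt n/2$. The average of $\sqrt{\mathbf P[D_i]}$ is then at least $c/4$ for large $n$. By Jensen's inequality,
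$$\frac1n\sum_i\mathbf P[D_i]\ge\theta,\qquad\text{where }\theta=c^2/16.$$
On $D_i$ we have $|g_{is}(h_{is})|>1$ for $s=t,\dots,T$. The corresponding conditions in Lemma 1 then hold throughout $[-1,1]$, so $I_{iT}=I_{i,t-1}$. Here $I_{i0}=[-1,1]$.

*Step 2: their earlier actions reveal little.* Fix $\omega_{-i}$. The history $H_{t-1}$ is then determined by agent $i$'s own $t-1$ actions, so at most $2^{t-1}$ histories arise as $\omega_i$ varies. By Lemma 1, the set of values of $\omega_i$ that produce any one of them is the corresponding interval $I_{i,t-1}$. Write $F(I)$ for the mass of an interval $I$, and put $\delta=\theta2^{-t}$. Then
$$\mathbf P[F(I_{i,t-1})\le\delta]\le2^{t-1}\delta=\theta/2 .$$
Call agent $i$ *unresolved* if $F(I_{iT})>\delta$. By Step 1, the expected fraction of unresolved agents is at least $\theta/2$. This fraction is therefore at least $\theta/4$ with probability at least $\theta/4$.

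*Step 3: the sign of $S$ remains in doubt.* Since $F$ has no atoms, there is $d>0$ such that every interval of length $2d$ has mass at most $\delta/2$. Given $H_T$, the signal of an unresolved agent is thus farther than $d$ from its conditional mean with probability at least $1/2$. Its conditional variance is at least $d^2/2$.

Let $\mu$ and $V$ be the conditional mean and variance of $S$ given $H_T$. By Step 2 and conditional independence, $V\ge\theta d^2n/8$ with probability at least $\theta/4$. By Chebyshev's inequality, $\mu^2\le8\sigma^2n/\theta$ except with probability $\theta/8$. With probability at least $\theta/8$ both inequalities hold, and then
$$|\mu|/\sqrt V\le K,\qquad\text{where }K=\frac{8\sigma}{\theta d}.$$
On this event, apply Berry–Esseen conditionally on $H_T$. For large $n$, each sign of $S$ has conditional probability at least
$$\Phi(-K)-12/\sqrt V\ge\Phi(-K)/2.$$

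Every action taken at a date $s\le T$ is part of $H_T$. Hence $p_{js}\ge\theta\,\Phi(-K)/16$ for all $j$ and all $s\le T$. Since $T\geq t$ was arbitrary, the bound holds at every date. By (2), $1-e_{js}$ is also bounded away from zero for large $n$. ∎

### 7.8 Proofs of Corollaries 8 and 9

For Corollary 8(a), suppose that average efficiency at some fixed date is at least $c>0$ along a subsequence. Theorem 7 then bounds $\sup_{j,T}e_{jT}$ away from 1 along that subsequence, a contradiction.

For (b), if $t_n$ does not tend to infinity, it is constant along a subsequence, and (a) rules out $\min_ie_{i,t_n}\to1$. If $t_n\to\infty$, apply Theorem 3 with
$$m=\min\{\lfloor n^{1/3}\rfloor,\ \lfloor(t_n-9)/2\rfloor\}.$$

For Corollary 9, let $i$ be the agent who observes at least $cn$ others. Her belief at date 2 is $\omega_i+\sum_{j\in N_i}b_j$. By the central limit theorem, $e_{i2}\ge c'$ for large $n$, where $c'=\sqrt{cv}/(2\sigma)$. By (1), at least $cn$ agents have efficiency at least $c'$ at date $d+2$. Apply Theorem 7 with date $d+2$ and constant $cc'$. ∎
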